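\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NET}{\mathrm{NET}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Monotonicity of Pairs on Networks: A Converse Theorem and a Complexity Dichotomy for Semialgebraic Operators}
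\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Monotonicity of a pair $(F,v)$ is used as a sufficient condition for solving non-monotone inclusions. We prove a converse in $\R^n$. If every finite network built from rescaled and shifted copies of given set-valued operators has at most one solution, then these operators form monotone pairs with a common nonzero linear mapping $v$. For a finite family of operators with closed semialgebraic graphs and algebraic coefficients, we obtain an exact criterion for all networks to have convex solution sets. It is a lexicographic form of monotonicity of pairs, and it yields a complexity dichotomy. When it holds, one convex relaxation that does not involve $v$ is exact, and networks with linear side constraints can be solved to accuracy $\varepsilon$, given a bound on a solution, in time polynomial in the input size and $\log(1/\varepsilon)$. When it fails, the same problem is NP-hard. The main tool is an exact construction of networks with two solutions, based on box splines and an invariant of Dehn type.
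\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 49J53, 90C35, 68Q17, 14P10.

\section{Introduction}

Adly, Cojocaru and Le \cite{acl} proposed to treat a non-monotone inclusion
\begin{equation}\label{main}
0\in F(x)
\end{equation}
through a mapping $v$, called a kernel, for which the \emph{pair} $(F,v)$ is monotone. Once a kernel is known, warped resolvents \cite{bc} lead to proximal and inertial methods \cite{LDT,LMT}, and a kernel common to two operators leads to splitting methods \cite{LMT2}. Le, Mazgouri and Th\'era \cite{LMT} single out the search for $v$ as the main difficulty. They construct linear kernels for matrices, and locally for smooth mappings with invertible derivative. Two questions remain. Which nonlinear or set-valued operators have a linear kernel? Could some unrelated condition give the same benefits for other operators?

The behavior of \eqref{main} alone cannot answer these questions, since a mapping may have an explicit inverse and no nonzero linear kernel (Example~\ref{ex:auto}). Monotonicity gives more than the solvability of one inclusion, however: it is preserved under interconnection. This underlies the network theorems of Duffin \cite{Duffin} and Minty \cite{Minty}, and it is the setting in which we answer both questions.

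Let $\F$ be a family of operators $\R^n\rightrightarrows\R^n$. A \emph{network over $\F$} is a finite connected directed graph with a root $o$, where loops and parallel edges are allowed. Each edge $e$, from $e^-$ to $e^+$, has a law $F_e\in\F$, a length $\ell_e>0$, a cross-section $c_e>0$ and a shift $s_e\in\R^n$. Each node $a\ne o$ has a demand $b_a\in\R^n$. A \emph{solution} $\xi=(u,x,y)$ consists of potentials $u_a\in\R^n$, with $u_o:=0$, and edge states $(x_e,y_e)$ that satisfy Kirchhoff's laws
\begin{equation}\label{kirch}
\ell_ex_e=u_{e^+}-u_{e^-}+s_e,\qquad \sum_{e^+=a}c_ey_e-\sum_{e^-=a}c_ey_e=b_a\quad(a\neq o)
\end{equation}
and the inclusions $y_e\in F_e(x_e)$. One edge gives \eqref{main}, and two parallel edges give $0\in F(x)+G(x)$.

Our first contribution is a converse of the Duffin--Minty uniqueness theorem. If every network over $\F$ has at most one solution, then $\F$ has a common nonzero linear kernel. The same holds if all solution sets are convex, unless every operator in $\F$ has a convex graph (Theorem~\ref{t:converse}). No regularity of the operators is assumed. For continuous mappings that cannot be put in block triangular form, the kernel is invertible (Theorem~\ref{t:cont}), so the inertial algorithm of \cite{LMT} applies to every network.

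Our second contribution is a complete classification of finite families with closed semialgebraic graphs and algebraic coefficients (Theorem~\ref{t:main}). All networks over such a family have convex solution sets if and only if it satisfies a decidable condition (H), a lexicographic version of monotonicity of pairs. A companion condition characterizes uniqueness of the potentials. Under (H), the following convex problem is an exact reformulation of every network.

\medskip\hrule\vspace{2mm}
\noindent{\bf TR (Tellegen Relaxation)}
\vspace{2mm}\hrule\vspace{2mm}
\noindent Put $w_e:=\ell_ec_e$ and $K_F:=\conv\{(x,y,yx^\top):y\in F(x)\}$. Find $\xi=(u,x,y)$ satisfying \eqref{kirch}, and matrices $Z_e\in\R^{n\times n}$, such that $(x_e,y_e,Z_e)\in K_{F_e}$ for every edge and
\begin{equation}\label{TR}
\sum_e w_eZ_e=\sum_{a\ne o}b_au_a^\top+\sum_ec_ey_es_e^\top .
\end{equation}
\hrule\medskip

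\noindent It gives a polynomial-time algorithm for approximately solving networks with linear side constraints, given a bound on a solution. If (H) fails, this problem is NP-hard. Thus, within this class and unless $\mathrm P=\mathrm{NP}$, every tractable family satisfies (H).

Converse results are known in more specific settings. Khong and van der Schaft \cite{KS} derive passivity of a system from stability against all passive environments. Harks \cite{Harks} shows that, for atomic splittable congestion games, one curvature condition on the class of costs governs both monotonicity and uniqueness of equilibria. In our setting no pairing is given in advance, and the only components available are copies of the operators themselves.

When there is no nonzero kernel, a separation argument gives a vanishing positive combination of rank-one matrices. The difficulty is to turn this relation into a finite graph with two exact solutions. The closest constructions we know are those of Burago and Ivanov \cite{BI} and of De Rosa, Lei and Young \cite{DLY}, who realize measures with zero barycenter, approximately, as distributions of tangent planes of polyhedral cycles. We obtain exactness from the differentiation formula for box splines \cite{BHR} and from an invariant of the kind used for tilings by rectangles \cite{Dehn,FLR}.

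On the algorithmic side, polynomial-time methods are known for variational inequalities that are monotone \cite{NOR} or satisfy the Minty condition \cite{AFSZ}. The form of our dichotomy follows Schaefer \cite{Schaefer} and Thapper and \v Zivn\'y \cite{TZ}. Equation \eqref{TR} is a discrete counterpart of the div--curl relation \cite{Tartar}. The last step of the hardness proof, from a nonconvex set to Boolean variables, follows \cite{BJO}.

Section~2 contains definitions and elementary facts. Section~3 constructs networks with two solutions and proves the converse theorems. Section~4 proves the classification and the dichotomy. Section~5 gives examples, and Section~6 states some open questions.

\section{Mathematical Background and Notations}

Vectors and matrices carry their Euclidean inner products. The graph of $F$ is $\gra F$, and $d(\cdot,S)$ is the distance to a set $S$.

A \emph{secant} of $\F$ is a triple $\sigma=(F,z,z')$ with $F\in\F$ and $z=(x,y)$, $z'=(x',y')$ in $\gra F$. We attach to it
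\[
h:=x'-x,\qquad j:=y'-y,\qquad T_\sigma:=jh^\top,
\]
so that $\langle v,T_\sigma\rangle=\langle j,vh\rangle$ for $v\in\R^{n\times n}$. For a secant $\sigma_i$ we write $F_i,x_i,h_i,j_i$, and so on. A secant is \emph{flat} if the segment $[z,z']$ lies in $\gra F$.

\begin{definition}
A matrix $v$ is a \emph{kernel} of $\F$ if $(F,v)$ is monotone for every $F\in\F$, that is, if $\langle j,vh\rangle\ge0$ for every secant. A sequence $(v_1,\dots,v_r)$, $r\ge0$, is a \emph{lexicographic kernel} if, for every secant, the first nonzero number among
\[
\langle j,v_1h\rangle,\ \dots,\ \langle j,v_rh\rangle,
\]
when there is one, is positive. A secant is \emph{null} if all these numbers vanish.
\end{definition}

So $v_1$ is a kernel, $v_2$ acts as a kernel on the secants where $v_1$ gives equality, and so on. We consider two conditions.

\medskip
\noindent\textbf{Condition (H)}: $\F$ has a lexicographic kernel whose null secants are all flat.

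\smallskip
\noindent\textbf{Condition (H$'$)}: $\F$ has a lexicographic kernel whose null secants all satisfy $h=0$.
\medskip

With $r=0$, condition (H) says that all graphs are convex. The case $r=1$ contains the usual setting of monotone pairs.

\begin{lemma}\label{l:max}
If $v$ is invertible and $v^\top F$ is maximally monotone for every $F\in\F$, then {\rm(H)} holds with $r=1$ and $v_1=v$.
\end{lemma}
\begin{proof}
Put $q(x,y):=\langle y,vx\rangle$. Let $(F,z,z')$ be null and $z_t:=(1-t)z+tz'$, $t\in[0,1]$. For all $z''\in\gra F$,
\[
q(z_t-z'')=(1-t)q(z-z'')+tq(z'-z'')-t(1-t)q(z-z')\ge0 .
\]
By maximality, $z_t\in\gra F$.
\end{proof}

Let $C$ be the cone of finite nonnegative combinations of the matrices $T_\sigma$. We call $\sigma$ \emph{neutral} if $-T_\sigma\in C$. Equivalently, there is a relation
\begin{equation}\label{rel}
\sum_{i=1}^m\lambda_ij_ih_i^\top=0,\qquad\lambda_i>0,\quad\sigma_1=\sigma .
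\end{equation}

\begin{lemma}\label{l:cone}
\begin{enumerate}[\rm(i)]
\item A neutral secant is null for every lexicographic kernel.
\item There is a lexicographic kernel with $r\le n^2$ whose null secants are all neutral.
\item If $\F$ has no nonzero kernel, then $C=\R^{n\times n}$.
\end{enumerate}
In particular, {\rm(H)} holds if and only if every neutral secant is flat, and {\rm(H$'$)} holds if and only if every neutral secant has $h=0$.
\end{lemma}
\begin{proof}
(i) A sum of lexicographically nonnegative vectors vanishes only if all its terms do.

(ii) Put $C_0:=C$. If the convex cone $C_{l-1}$ is not a subspace, then $0$ is not in its relative interior. Hence some $\langle v_l,\cdot\rangle$ is nonnegative and not identically zero on it. The cone $C_l:=C_{l-1}\cap v_l^\perp$ has smaller dimension. After $r\le n^2$ steps, $C_r$ is a subspace. Then $(v_1,\dots,v_r)$ is a lexicographic kernel, and every null secant satisfies $T_\sigma\in C_r=-C_r$.

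(iii) A convex cone other than the whole space lies in a closed half-space through $0$.
\end{proof}

\begin{lemma}[Tellegen \cite{Tellegen}]\label{l:tel}
If $(u,x,y)$ satisfies \eqref{kirch}, then \eqref{TR} holds with $Z_e=y_ex_e^\top$. If $\sigma_e$ are the secants joining the edge states of two solutions of one network, then
\begin{equation}\label{tel2}
\sum_e(c_ej_e)\otimes(\ell_eh_e)=0\ \text{ in }\R^n\otimes_\Q\R^n,\qquad\text{and hence}\qquad\sum_ew_eT_{\sigma_e}=0 .
\end{equation}
\end{lemma}
\begin{proof}
For any biadditive mapping $\beta$, summation by parts gives
\[
\sum_e\beta(c_ey_e,\ell_ex_e)=\sum_{a\ne o}\beta(b_a,u_a)+\sum_e\beta(c_ey_e,s_e).
\]
The difference of two solutions satisfies \eqref{kirch} with $b=0$ and $s=0$.
\end{proof}

The classical direction follows at once. Throughout, the empty set is regarded as convex.

\begin{corollary}\label{c:suff}
Under {\rm(H)}, every network over $\F$ has a convex solution set. Under {\rm(H$'$)}, all solutions of a network have the same potentials.
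\end{corollary}
\begin{proof}
By \eqref{tel2}, each $\sigma_e$ is neutral. If all of them are flat, the segment between the two solutions consists of solutions. If all $h_e$ vanish, the potentials agree because the graph is connected.
\end{proof}

We conclude with four known facts, used only in Section~4. For the first three see \cite[Chapters 1, 2 and 5]{BCR}, and for the last see \cite[Theorem 4.3.13]{GLS}.
\begin{enumerate}[(F1)]
\item A first-order formula over the ordered field $\R$ with algebraic coefficients is equivalent to a computable quantifier-free formula with rational coefficients.
\item If such a formula is satisfied by a real point, then it is satisfied by a point with real algebraic coordinates.
\item A semialgebraic function $\rho$ on a half-line satisfies $|\rho(M)|\le M^\kappa$ for some $\kappa$ and all large $M$.
\item Let $\Phi:\R^N\to\R$ be convex and given by an oracle for its approximate values. For rational $B\ge1$ and $\delta\in(0,1)$, one can compute in oracle-polynomial time a rational point of $[-B-2,B+2]^N$ at which $\Phi\le\delta+\min_{[-B,B]^N}\Phi$.
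\end{enumerate}

\section{Constructing Networks with Two Solutions}

\subsection{Arbitrary Operators}

We call a secant $(F,z,z')$ \emph{realizable} if some network over $\F$ has two solutions whose states on an edge with law $F$ are $z$ and $z'$. Realizable secants are neutral by \eqref{tel2}. To go in the other direction, we first build circulations of finite support on a lattice.

\begin{lemma}\label{l:box}
Let $g_1,\dots,g_m\in\Z^d$ and $\eta_1,\dots,\eta_m\in\R^n$ satisfy $\sum_i\eta_ig_i^\top=0$. Then there are finitely supported functions $p_i:\Z^d\to\Q\cap[0,\infty)$ with $\sum_ap_i(a)=1$ and
\begin{equation}\label{circ}
\sum_{i=1}^m\bigl(p_i(a)-p_i(a-g_i)\bigr)\eta_i=0\qquad(a\in\Z^d).
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi_1:=1_{[0,1]}*1_{[0,1]}*1_{[0,1]}$ and $\varphi(a):=\prod_{k=1}^d\varphi_1(a_k)$. Then $\varphi$ is nonnegative, compactly supported and of class $C^1$, and its integer translates sum to $1$. The commuting operators
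\[
(A_i\psi)(a):=\int_0^1\psi(a-tg_i)\,dt
\]
preserve these four properties. They also satisfy $\langle\nabla(A_i\psi)(a),g_i\rangle=\psi(a)-\psi(a-g_i)$. Put
\[
p_i:=\Bigl(\prod_{k\ne i}A_k\Bigr)\varphi,\qquad f:=A_1\cdots A_m\varphi .
\]
Since $f=A_ip_i$ for every $i$, the left side of \eqref{circ} equals $\bigl(\sum_i\eta_ig_i^\top\bigr)\nabla f(a)=0$. For $a\in\Z^d$, the number $p_i(a)$ is a finite sum of integrals of rational polynomials over rational polytopes in $[0,1]^{m-1}$, so it is rational.
\end{proof}

The next result says that the first identity in \eqref{tel2} is the only obstruction to realizability.

\begin{proposition}\label{p:dehn}
A secant $\sigma$ is realizable if and only if there are secants $\sigma_1=\sigma,\sigma_2,\dots,\sigma_m$, possibly repeated, and numbers $\alpha_i,t_i>0$ such that
\begin{equation}\label{dehn}
\sum_{i=1}^m(\alpha_ij_i)\otimes(t_ih_i)=0\quad\text{in }\R^n\otimes_\Q\R^n .
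\end{equation}
If all $t_i=1$ and all $\alpha_i$ are rational, the network can be chosen with $\ell_e=c_e=1$ on every edge.
\end{proposition}
\begin{proof}
Necessity is \eqref{tel2}. Assume \eqref{dehn}. If all $h_i=0$, a single loop with law $F_1$, shift $x_1$ and $\ell=c=1$ realizes $\sigma$. Otherwise the additive group generated by the vectors $t_ih_i$ is free of finite rank $d\ge1$. Let $\omega_1,\dots,\omega_d$ be a basis, put $U(a):=\sum_ka_k\omega_k$ for $a\in\Z^d$, and write $t_ih_i=U(g_i)$. Then \eqref{dehn} reads
\[
\sum_{k=1}^d\Bigl(\sum_i\alpha_ig_{i,k}j_i\Bigr)\otimes\omega_k=0 .
\]
The $\omega_k$ are linearly independent over $\Q$, so $\sum_i\alpha_ij_ig_i^\top=0$. Apply Lemma~\ref{l:box} with $\eta_i=\alpha_ij_i$.

Whenever $p_i(a)>0$, draw an edge of type $i$ from $a$ to $a+g_i$, with
\[
F_e=F_i,\qquad\ell_e=t_i,\qquad c_e=\alpha_ip_i(a),\qquad s_e=t_ix_i .
\]
There are finitely many edges. Keep a connected component that contains an edge of type $1$, and choose a root $o$ in it. Take $u=0$, give each edge of type $i$ the state $z_i$, and define the demands by \eqref{kirch}. This is a solution.

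Next take $u'_a=U(a)-U(o)$ and give each edge of type $i$ the state $z_i'$. The first law in \eqref{kirch} holds because $U(g_i)+t_ix_i=t_ix_i'$. The second holds with the same demands, by \eqref{circ}. Hence $\sigma$ is realizable.

If the $\alpha_i$ are rational, so are the $c_e$. Multiply all cross-sections and demands by a common denominator, and replace each edge by $c_e$ parallel edges of cross-section $1$.
\end{proof}

Relation \eqref{dehn} is stronger than \eqref{rel}, and a neutral secant need not be realizable (Example~\ref{ex:trans}). We close this gap in two cases. Consider the commutative ring $\mathcal A:=\R\otimes_\Q\R$, in which a real number $\alpha$ is identified with $\alpha\otimes1$. Let $\mu:\mathcal A\to\R$ be the ring homomorphism with $\mu(\alpha\otimes t)=\alpha t$.

\begin{lemma}\label{l:pos}
Every $q\in\mathcal A$ with $\mu(q)>0$ is a nonempty finite sum of terms $\alpha\otimes t$ with $\alpha,t>0$.
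\end{lemma}
\begin{proof}
Write $q=\sum_{k=1}^d\gamma_k\otimes\theta_k$, so that $\langle\gamma,\theta\rangle>0$. The vector $\gamma$ lies in a box with rational vertices on which $\langle\cdot,\theta\rangle>0$. Thus $\gamma=\sum_l\alpha_lr_l$ with $\alpha_l>0$, $r_l\in\Q^d$ and $\langle r_l,\theta\rangle>0$. Rational numbers pass through $\otimes$, so $q=\sum_l\alpha_l\otimes\langle r_l,\theta\rangle$.
\end{proof}

\begin{proposition}\label{p:lift}
Suppose that \eqref{rel} holds. Then $\sigma$ is realizable in each of the following cases:
\begin{enumerate}[\rm(a)]
\item the matrices $j_ih_i^\top$ span $\R^{n\times n}$;
\item the coordinates of all the $h_i$ are algebraic numbers.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $W$ be the $n^2\times m$ matrix over $\mathcal A$ whose $i$th column lists the elements $j_{i,k}\otimes h_{i,l}$, $1\le k,l\le n$. It suffices to find $q\in\mathcal A^m$ with $Wq=0$ and $\mu(q)=\lambda$. Indeed, $\R^n\otimes_\Q\R^n=\mathcal A^{n\times n}$, so expanding each $q_i$ by Lemma~\ref{l:pos} turns $Wq=0$ into a relation of the form \eqref{dehn}.

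(a) After permuting the columns, write $W=[W_1\ W_2]$ with $\mu(W_1)$ invertible, and split $\lambda=(\lambda^1,\lambda^2)$ accordingly. Put
\[
q:=\frac1{\det\mu(W_1)}\bigl(-\operatorname{adj}(W_1)W_2\lambda^2,\ \det(W_1)\lambda^2\bigr).
\]
Then $Wq=0$. Since $\mu(W)\lambda=0$ by \eqref{rel}, we have $\mu(q)=(-\mu(W_1)^{-1}\mu(W_2)\lambda^2,\lambda^2)=\lambda$.

(b) The coordinates of the $h_i$ lie in a real number field $\Q[\theta]$. Write the minimal polynomial of $\theta$ as $f(X)=(X-\theta)\sum_k\gamma_kX^k$ with $\gamma_k\in\R$, and put
\[
\pi:=\frac1{f'(\theta)}\sum_k\gamma_k\otimes\theta^k .
\]
Then $\mu(\pi)=1$. Since $f$ has rational coefficients,
\[
\pi\,(1\otimes\theta-\theta\otimes1)=f'(\theta)^{-1}\otimes f(\theta)=0 .
\]
Hence $\pi(1\otimes t)=\pi(t\otimes1)$ for all $t\in\Q[\theta]$. With $q_i:=\lambda_i\pi$, the entries of $Wq$ are $\pi\cdot\bigl((\sum_i\lambda_ij_{i,k}h_{i,l})\otimes1\bigr)=0$.
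\end{proof}

\begin{theorem}\label{t:converse}
Let $\F$ be any family of operators $\R^n\rightrightarrows\R^n$. If $\F$ has no nonzero kernel, then every secant is realizable. Consequently, $\F$ has a nonzero kernel in each of the following cases:
\begin{enumerate}[\rm(i)]
\item in every network over $\F$, all solutions have the same potentials;
\item every network over $\F$ has a convex solution set, and some $F\in\F$ has a nonconvex graph.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose there is no nonzero kernel, so that $C=\R^{n\times n}$. Given $\sigma_1$, choose secants $\sigma_2,\dots,\sigma_k$ whose matrices span $\R^{n\times n}$. Since $-\sum_{i\le k}T_{\sigma_i}\in C$, all of them occur in one relation \eqref{rel}. By Proposition~\ref{p:lift}(a), $\sigma_1$ is realizable.

Some secant has $h\neq0$, since otherwise every matrix would be a kernel. Realizing it contradicts (i). Realizing a secant that is not flat contradicts (ii).
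\end{proof}

\subsection{Continuous Mappings and Invertible Kernels}

A family $\F$ of mappings $\R^n\to\R^n$ is \emph{reducible} if there are subspaces $X,Y$ with $0<\dim X=\dim Y<n$ such that $F(x+h)-F(x)\in Y$ for all $F\in\F$, $x\in\R^n$ and $h\in X$. This means that the same linear changes of variables and of equations put all members of $\F$ in block triangular form. Otherwise $\F$ is \emph{irreducible}.

\begin{theorem}\label{t:cont}
Let $\F$ be a family of continuous mappings $\R^n\to\R^n$.
\begin{enumerate}[\rm(i)]
\item If $\F$ is irreducible, then every nonzero kernel is invertible. If, in addition, some member of $\F$ is not affine, then all networks over $\F$ have convex solution sets if and only if $\F$ has an invertible kernel.
\item Suppose that every network over $\F$ has at most one solution. Then there are invertible matrices $P,Q$ and a partition of the coordinates into blocks such that, for all $F\in\F$ and all $k$, the $k$th block of $PF(Qx)$ depends only on the first $k$ blocks of $x$ and is monotone in the $k$th one.
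\end{enumerate}
\end{theorem}
\begin{proof}
Let $v$ be a kernel and $h\in\ker v$. For $g\in\R^n$ and $t\in\R$, we have $t\langle F(x+tg)-F(x+h),vg\rangle\ge0$. Letting $t\to0$ from both sides gives
\begin{equation}\label{tri}
v^\top F(x+h)=v^\top F(x).
\end{equation}

(i) If $v\ne0$ is singular, then \eqref{tri} shows that $\F$ is reducible, with $X=\ker v$ and $Y=\ker v^\top$. A mapping with a convex graph is affine, so the direct implication follows from Theorem~\ref{t:converse}. Conversely, if $v$ is an invertible kernel, each $v^\top F$ is continuous and monotone, hence maximally monotone. Apply Lemma~\ref{l:max} and Corollary~\ref{c:suff}.

(ii) We use induction on $n$. By Theorem~\ref{t:converse}, there is a kernel $v$ of rank $r\ge1$. Write $v=P^\top\diag(I_r,0)Q^{-1}$ with $P,Q$ invertible. Replacing each $F$ by $PF(Q\,\cdot)$ preserves the hypothesis, so we may assume that $v=\diag(I_r,0)$. By \eqref{tri},
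\[
F(x)=\bigl(F^1(x^1),F^2(x^1,x^2)\bigr),\qquad x^1\in\R^r,
\]
and $F^1$ is monotone. If $r=n$, we are done.

Otherwise let $\F':=\{F^2(p,\cdot):F\in\F,\ p\in\R^r\}$, and consider a network over $\F'$ with laws $F_e^2(p_e,\cdot)$. Lift it to a network with laws $F_e$ and shifts $(\ell_ep_e,s_e)$, where the first block of the demands is computed from $y_e^1=F_e^1(p_e)$. Each solution of the given network extends, with $u^1=0$, to a solution of the lifted one. So $\F'$ satisfies the hypothesis in dimension $n-r$, and the induction applies.
\end{proof}

\begin{remark}
Let $v$ be an invertible kernel of a family of continuous mappings. Eliminating $x$ and $y$ turns a network into an equation $\mathcal N(u)=0$. If $\mathbf v$ acts as $v$ at each node, then
\[
\langle\mathcal N(u')-\mathcal N(u),\mathbf v(u'-u)\rangle=\sum_ew_e\langle j_e,vh_e\rangle\ge0 .
\]
For $\gamma>0$, the mapping $\mathbf v^\top(\gamma\mathcal N+\mathbf v)$ is continuous and strongly monotone, hence bijective. Thus Assumption~1 of \cite{LMT}, under which the algorithm $(\mathbf{GIPPA})$ is analyzed, holds for every network with a bijective kernel.
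\end{remark}

For a single continuous mapping, lengths and cross-sections are not needed to produce two solutions.

\begin{theorem}\label{t:plain}
Let $F:\R^n\to\R^n$ be continuous and have no nonzero kernel. Then some network over $\{F\}$ with all $\ell_e=c_e=1$ has two solutions with different potentials.
\end{theorem}
\begin{proof}
Put $T(x,h):=(F(x+h)-F(x))h^\top$. Let $S$ be the set of nonempty positive rational combinations of the matrices $T(x,h)$ with $h\in\Q^n\setminus\{0\}$. It suffices to show that $0\in S$. Indeed, since the $h_i$ are rational, such a relation is of the form \eqref{dehn} with $t_i=1$ and $\alpha_i\in\Q$.

By continuity, a matrix $v$ with $\langle v,\cdot\rangle\ge0$ on $S$ is a kernel. Hence $S$ generates $\R^{n\times n}$ as a convex cone, and $S$ is dense. Since $S+S\subset S$, it remains to show that $S$ has an interior point.

We claim that the differences $T(x,h)-T(x',h)$, $h\in\Q^n$, span $\R^{n\times n}$. Suppose that $v\ne0$ is orthogonal to them, and put $G:=v^\top F$. By continuity, $\langle G(x+h)-G(x),h\rangle$ is independent of $x$ for all $h\in\R^n$. The same holds for any mollification $\tilde G$ of $G$, so the symmetric part of its Jacobian is constant. Then $\partial_i\partial_k\tilde G_l$ is symmetric in $(i,k)$ and antisymmetric in $(k,l)$, hence zero. Thus $G$ is affine, say with linear part $B$. If $B=0$, then $v$ is a kernel. Otherwise $\langle j,vBh\rangle=\|Bh\|^2$ shows that $vB$ is a nonzero kernel. This contradiction proves the claim.

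Therefore there are $N=n^2$ continuous paths $\gamma_k:[0,1]\to S$ such that the vectors $\gamma_k(1)-\gamma_k(0)$ form a basis. Extend them by constants to $\R$, and define on $[0,1]^N$
\[
\Psi_m(t):=\sum_{k=1}^N\frac1m\sum_{l=0}^{m-1}\gamma_k(mt_k-l)\in S,\qquad L(t):=\sum_{k=1}^N\bigl((1-t_k)\gamma_k(0)+t_k\gamma_k(1)\bigr).
\]
The affine mapping $L$ is invertible, and $\Psi_m\to L$ uniformly. For large $m$ and every $T\in L([\frac14,\frac34]^N)$, the mapping $t\mapsto L^{-1}(T+L(t)-\Psi_m(t))$ sends $[0,1]^N$ into itself. By Brouwer's theorem it has a fixed point $t$, and then $T=\Psi_m(t)\in S$.
\end{proof}

\section{Tellegen Relaxation (TR) and Complexity Analysis}

In this section we work under the following assumption.

\medskip
\noindent\textbf{Assumption 1}: The family $\F$ is finite. Each graph is a closed semialgebraic set defined by polynomials with real algebraic coefficients.
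\medskip

The family $\F$, and with it $n$, is fixed. The network is the input.

\begin{definition}
An instance of $\NET(\F)$ consists of a network over $\F$, finitely many linear inequalities in $\xi$ called \emph{side constraints}, and rational numbers $R\ge1$ and $\varepsilon\in(0,1)$ written in binary. The other data are real algebraic numbers, each given by the coefficient list of an integer polynomial and an isolating interval.

An \emph{$\varepsilon$-solution} is a point $\xi$ that violates each scalar equation in \eqref{kirch} and each side constraint by at most $\varepsilon$, and satisfies $d((x_e,y_e),\gra F_e)\le\varepsilon$ for all $e$. The task is either to return a rational $\varepsilon$-solution, or to assert correctly that no solution with $\|\xi\|\le R$ satisfies the side constraints.
\end{definition}

We first study a single edge. If $(x,y,Z)=\sum_i\theta_i(x_i,y_i,y_ix_i^\top)$ is a convex combination with $z_i=(x_i,y_i)\in\gra F$, then
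\begin{equation}\label{cov}
Z-yx^\top=\sum_{i<k}\theta_i\theta_k(y_i-y_k)(x_i-x_k)^\top\in C .
\end{equation}

\begin{lemma}\label{l:exact}
Assume {\rm(H)}. If $F\in\F$, $(x,y,Z)\in K_F$ and $Z-yx^\top\in-C$, then $(x,y)\in\gra F$.
\end{lemma}
\begin{proof}
We may take all $\theta_i>0$. By \eqref{cov}, every secant $(F,z_i,z_k)$ is neutral, hence null for the lexicographic kernel in (H). So each quadratic form $(h,j)\mapsto\langle j,v_lh\rangle$ vanishes at all the differences $z_i-z_k$. By polarization it vanishes on their span.

Suppose that $\conv\{z_1,\dots,z_{k-1}\}\subset\gra F$. For any $z$ in this hull, the secant $(F,z,z_k)$ is null, hence flat. Thus $\conv\{z_1,\dots,z_k\}\subset\gra F$, and the result follows by induction.
\end{proof}

For $M\ge2$, define $K_F^M$ like $K_F$, using only the points of $\gra F$ of norm at most $M$. Let $C^M$ be the convex hull of $0$ and of the matrices $T_\sigma$ for the secants whose two endpoints have norm at most $M$. Under Assumption~1, these sets are compact. By \eqref{cov}, $Z-yx^\top\in C^M$ whenever $(x,y,Z)\in K_F^M$.

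\begin{lemma}\label{l:error}
Suppose that Assumption~1 and {\rm(H)} hold. There is an integer $\kappa$ such that, for all $M\ge2$, $F\in\F$, $(x,y,Z)\in K_F^M$ and $T\in M\cdot C^M$,
\[
\|Z-yx^\top+T\|\le M^{-\kappa}\quad\Longrightarrow\quad d((x,y),\gra F)<1/M .
\]
\end{lemma}
\begin{proof}
Let $\rho(M)$ be the smaller of $1$ and the infimum of $\|Z-yx^\top+T\|$ over all such data with $d((x,y),\gra F)\ge1/M$. These data form a compact set, so $\rho(M)>0$ by Lemma~\ref{l:exact}. The set grows with $M$, so $\rho$ is nonincreasing. By Carath\'eodory's theorem and (F1), $\rho$ is semialgebraic. Applying (F3) to $1/\rho$ and increasing the exponent, we get $\rho(M)>M^{-\kappa}$ for all $M\ge2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Under Assumption~1, the following assertions hold.
\begin{enumerate}[\rm1.]
\item These three properties are equivalent:
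\begin{enumerate}[\rm(a)]
\item $\F$ satisfies {\rm(H)};
\item for every network over $\F$, the points $\xi$ that are feasible for $(\mathbf{TR})$ are exactly the solutions;
\item every network over $\F$ has a convex solution set.
\end{enumerate}
\item $\F$ satisfies {\rm(H$'$)} if and only if, in every network over $\F$, all solutions have the same potentials.
\item If $\F$ satisfies {\rm(H)}, then $\NET(\F)$ is solvable in polynomial time.
\item If $\F$ does not satisfy {\rm(H)}, then $\NET(\F)$ is NP-hard, even for one fixed $\varepsilon$.
\item Conditions {\rm(H)} and {\rm(H$'$)} are decidable from a description of the graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Assume (a). Solutions are feasible for $(\mathbf{TR})$ by Lemma~\ref{l:tel}. Conversely, at a feasible point the same lemma gives $\sum_ew_e(Z_e-y_ex_e^\top)=0$. Every term lies in $C$ by \eqref{cov}, and hence also in $-C$. Lemma~\ref{l:exact} gives (b). Since $(\mathbf{TR})$ has a convex feasible set, (b) implies (c).

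Suppose that (a) fails. By Lemma~\ref{l:cone}, there is a relation \eqref{rel} in which $\sigma_1$ is not flat. For fixed $m$ and fixed laws $F_i$, this is a first-order property of the points $z_i,z_i'$ and the weights $\lambda_i$. By (F2), they can be chosen algebraic. Proposition~\ref{p:lift}(b) then shows that $\sigma_1$ is realizable. The segment between the two resulting solutions contains a point that is not a solution, so (c) fails.

\medskip
2. One implication is Corollary~\ref{c:suff}. For the other, repeat the preceding argument with the property $h_1\ne0$ in place of non-flatness.

\medskip
3. The input numbers can be approximated to any precision in polynomial time. The nonzero ones and their reciprocals are bounded by integers of polynomial bit size. Compute an integer $M$ of polynomial bit size with
\[
M\ge\max\Bigl\{R,\ \frac2\varepsilon,\ \frac{\sum_ew_e}{\min_ew_e}\Bigr\}.
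\]
If some $K_{F_e}^M$ is empty, there is no solution of norm at most $R$. Otherwise let $\Phi(\xi,Z)$ be the maximum of the violations of \eqref{kirch}, of \eqref{TR} and of the side constraints, and of the distances $d((x_e,y_e,Z_e),K_{F_e}^M)$. The function $\Phi$ is convex. By (F1), the statement $d(p,K_F^M)\le t$ is a fixed quantifier-free formula in $(p,M,t)$. So $\Phi$ can be evaluated at rational points to any precision in polynomial time, by bisection.

Let $\delta\in(0,\varepsilon/4]$ be specified below, and apply (F4) with $B=M^2$ to obtain a point $(\xi,Z)$. If some solution of norm at most $R$ satisfies the side constraints, then $\Phi$ has a zero in $[-B,B]^N$, and so $\Phi(\xi,Z)\le\delta$. Evaluating $\Phi(\xi,Z)$, we certify either that it exceeds $\delta$ or that it is at most $2\delta$. In the first case we assert that there is no such solution. In the second case we return $\xi$.

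It remains to bound the distances to the graphs in the second case. Let $(\bar x_e,\bar y_e,\bar Z_e)$ be the projection of $(x_e,y_e,Z_e)$ on $K^M_{F_e}$, and put $T_e:=\bar Z_e-\bar y_e\bar x_e^\top\in C^M$. The point $(u,\bar x,\bar y)$ satisfies \eqref{kirch} exactly for some perturbed data $\bar s,\bar b$. Let $E$ be the left side minus the right side of \eqref{TR} at $(u,\bar y,\bar Z)$, with the original data. Lemma~\ref{l:tel} gives
\[
\sum_ew_eT_e=E+\sum_{a\ne o}(b_a-\bar b_a)u_a^\top+\sum_ec_e\bar y_e(s_e-\bar s_e)^\top .
\]
Each of $E$, $b_a-\bar b_a$ and $s_e-\bar s_e$ is bounded by $\delta$ times an integer of polynomial bit size. The coordinates of $u$ and $\bar y$ are bounded by $M^2+2$. Hence
\[
\Bigl\|\sum_ew_eT_e\Bigr\|\le D\,\delta\min_ew_e ,
\]
where the integer $D$ is computable in polynomial time and does not depend on $\delta$. Choose $\delta:=\min\{\varepsilon/4,\,M^{-\kappa}/D\}$. For each edge $e$, Lemma~\ref{l:error} applies with $T=\sum_{e'\ne e}(w_{e'}/w_e)T_{e'}\in M\cdot C^M$. Therefore
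\[
d((x_e,y_e),\gra F_e)\le2\delta+1/M\le\varepsilon ,
\]
and $\xi$ is an $\varepsilon$-solution. Since $\kappa$ depends only on $\F$, the number $\log(1/\delta)$ is polynomial in the input size.

\medskip
4. By assertion~1, some network has a nonconvex solution set. This set is closed, so it contains points $\xi^0\ne\xi^1$ with no solution strictly between them. For the given graph and laws, this is a first-order property of $(\ell,c,s,b,\xi^0,\xi^1)$. By (F2), we may take all these numbers algebraic.

Fix this network and add side constraints that describe the segment $[\xi^0,\xi^1]$. Fix an affine function $\tau$ with algebraic coefficients such that $\tau(\xi^0)=0$ and $\tau(\xi^1)=1$. The sets of $\varepsilon$-solutions are compact and decrease to $\{\xi^0,\xi^1\}$ as $\varepsilon\downarrow0$. So there is a rational $\varepsilon_0\in(0,\frac14)$ such that $\tau$ is within $\frac14$ of $\{0,1\}$ at every $\varepsilon_0$-solution.

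It is NP-complete to decide whether a system of equations $t_i+t_k+t_l=1$ has a solution in $\{0,1\}^N$ \cite{Schaefer}. Given such a system, take $N$ copies of the constrained network and identify their roots. The equations \eqref{kirch} for different copies remain independent. For each equation of the system, add the side constraint $\tau(\xi^{(i)})+\tau(\xi^{(k)})+\tau(\xi^{(l)})=1$. Take $\varepsilon=\varepsilon_0$ and $R=N\lceil\|\xi^0\|+\|\xi^1\|\rceil$.

If the system is solvable, this instance has an exact solution of norm at most $R$, so an algorithm for $\NET(\F)$ must return an $\varepsilon_0$-solution. Conversely, rounding the values of $\tau$ at any $\varepsilon_0$-solution solves the system, because $\frac34+\varepsilon_0<1$.

\medskip
5. By Lemma~\ref{l:cone}, we may take $r=n^2$ in (H) and (H$'$), appending zero matrices if necessary. Both conditions are then first-order sentences, and (F1) applies.
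\end{proof}

\begin{remark}
The side constraints are added to Kirchhoff's laws and do not replace them. If the edge states could be coupled by arbitrary linear constraints alone, the proof of assertion~4 would apply to every nonconvex graph, including maximally monotone ones. The network structure is what makes monotone pairs tractable.
\end{remark}

For piecewise affine mappings, uniqueness alone forces the strong monotonicity of pairs used in \cite{LMT} for linear convergence.

\begin{corollary}
Let $\F$ be a finite family of continuous piecewise affine mappings $\R^n\to\R^n$, with finitely many pieces and algebraic coefficients. Let $A_1,\dots,A_m$ be the linear parts on the full-dimensional pieces. Every network over $\F$ has at most one solution if and only if there is a matrix $v$ such that all $v^\top A_i+A_i^\top v$ are positive definite. In that case $v$ is invertible, and $(F,v)$ is strongly monotone for every $F\in\F$.
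\end{corollary}
\begin{proof}
Such a $v$ is invertible, and integration along segments gives $\langle j,vh\rangle\ge\beta\|h\|^2$ for some $\beta>0$. So (H$'$) holds. If there is no such $v$, then the compact convex set $\conv\{A_ihh^\top:\|h\|=1,\ 1\le i\le m\}$ contains $0$. Each $A_ihh^\top$ is a positive multiple of $T_\sigma$ for a short secant in the direction $h$ inside a piece. Thus some neutral secant has $h\ne0$, and (H$'$) fails. Apply assertion~2 of Theorem~\ref{t:main}.
\end{proof}

\section{Examples}

\begin{example}[Local and nonlinear kernels do not suffice]\label{ex:auto}
Let
\[
F(x)=\bigl(x_1+x_2^2,\ x_2+(x_1+x_2^2)^2\bigr).
\]
This mapping has a polynomial inverse. The pair $(F,F)$ is monotone, and near each point $x$ the matrix $F'(x)$ is a local kernel, as in \cite{LMT}. The Jacobian takes all the values
\[
J=\begin{bmatrix}1&\alpha\\ \beta&1+\alpha\beta\end{bmatrix},\qquad\alpha,\beta\in\R .
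\]
If $v$ is a kernel, then $\langle Jh,vh\rangle\ge0$ for all $\alpha,\beta,h$. The coefficient of $\alpha$, which is $h_2\langle(1,\beta),vh\rangle$, must vanish identically. Hence $v=0$. By Theorem~\ref{t:plain}, some unweighted network of copies of $F$ has two solutions. By Theorems~\ref{t:converse} and~\ref{t:main}, $\NET(\{F\})$ is NP-hard.
\end{example}

\begin{example}[Lexicographic kernels are needed]
Let $F(x)=(x_1^3,\ x_1+x_2^3)$. The sequence $v_1=\diag(1,0)$, $v_2=\diag(0,1)$ is a lexicographic kernel whose null secants are trivial, so (H) and (H$'$) hold. On the other hand, let $v$ be a kernel. Letting $x_1\to\infty$ or $x_2\to\infty$ in $\langle F'(x)h,vh\rangle\ge0$ shows that $v$ is diagonal, and $x=0$ then gives $v_{22}=0$. So the secant from $x=(0,0)$ to $x'=(0,1)$, which is not flat, is null for every single kernel.
\end{example}

\begin{example}[Complementarity]
Let $\F=\{A,N\}$, where $N$ is the normal cone mapping of $\R^n_+$ and $A$ is a rational matrix whose directed graph is strongly connected. Then (H) holds if and only if $vA+A^\top v$ is positive semidefinite for some positive diagonal matrix $v$.

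Sufficiency follows from Lemma~\ref{l:max}, since $vN=N$. Conversely, under (H) there is a nonzero kernel $v$, because $\gra N$ is not convex. In terms of the standard basis, $N$ has secants with $(h,j)=(\mathbf e_k,\mathbf e_i)$ for all $i,k$, and with $(h,j)=(\mathbf e_k,-\mathbf e_i)$ for $i\ne k$. So $v$ is diagonal and nonnegative. If $v_{ii}=0$, semidefiniteness gives $v_{kk}A_{ki}=0$ for all $k$. By strong connectivity, no $v_{ii}$ vanishes.

For instance, let $A=I+3\Pi$, where $\Pi$ is a cyclic permutation matrix of order $3$. All principal minors of $A$ are positive, so $0\in Ax+b+N(x)$ has exactly one solution for each $b$. Each of the two operators also has an invertible kernel of its own, namely $A$ and $I$. However, $A$ has eigenvalues with real part $-\frac12$, which excludes a diagonal $v$ as above. Hence $\NET(\F)$ is NP-hard.
\end{example}

\begin{example}[Algebraic coefficients are needed]\label{ex:trans}
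Let $\theta$ be transcendental, and let $\gra F_i=\{(0,0),(h_i,j_i)\}$, $1\le i\le4$, where
\[
\begin{array}{llll}
h_1=(1,0),&h_2=(0,1),&h_3=(1,1),&h_4=(1,\theta),\\
j_1=(-1,-1),&j_2=(-1,-\theta),&j_3=(1,0),&j_4=(0,1).
\end{array}
\]
Since $\sum_ij_ih_i^\top=0$, both (H) and (H$'$) fail. Nevertheless, every network has at most one solution.

To see this, take two solutions. Let $q_i\in\mathcal A$ be the sum of $c_e\otimes\ell_e$ over the edges with law $F_i$ on which they differ. The four entries of the first identity in \eqref{tel2} give $q_1=q_2=q_3=q_4=:q$ and $q(1\otimes\theta-\theta\otimes1)=0$. There is a derivation $\partial$ of $\R$ over $\Q$ with $\partial\theta=1$. Applying the additive mapping $\alpha\otimes t\mapsto\alpha\,\partial t$ yields $\mu(q)=0$. Since $\mu(q_i)$ is the sum of the positive numbers $w_e$ over these edges, there are no such edges. Thus assertions~1 and~2 of Theorem~\ref{t:main} do not extend to arbitrary real coefficients.
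\end{example}

\section{Conclusion and Perspectives}

In finite dimension, uniqueness on all networks forces a nonzero linear kernel, whatever the operators are. For finite families with closed semialgebraic graphs and algebraic coefficients, condition (H) characterizes convexity of all solution sets and exactness of $(\mathbf{TR})$. It also separates the polynomial cases of $\NET(\F)$ from the NP-hard ones.

Several questions remain open. Our hardness proof uses side constraints. Without them, solutions may always exist, and one would like a corresponding classification of the search problem. We have not tried to minimize the size of the networks in Section~3, and we do not know whether they can be made planar. Finally, Lemma~\ref{l:cone} uses finite dimension, and it would be interesting to know what uniqueness on all networks implies in a Hilbert space.

\end{document}
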